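# Sum-of-squares relaxations of fixed degree lower the $L_1$ phase boundary of Gaussian binary compressed sensing by at most three percent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary compressed sensing asks for a vector in $\{0,1\}^N$ from fewer than $N$ linear observations. For Gaussian observation matrices with a non-zero mean, Doi and Ohzeki computed the compression ratio $\alpha_c$ at which box-constrained $L_1$-norm minimization starts to succeed. The sum-of-squares hierarchy tightens this relaxation by semidefinite programs of increasing degree. We prove that no fixed degree reconstructs the signal below $0.97\alpha_c$ as $N\to\infty$, for any fixed signal density and bias parameter. At density $1/2$, where $\alpha_c=0.5$, every fixed degree fails below $0.495$. We also find an explicit inequality that describes, up to small margins, which fractional solutions survive at large fixed degree. The main tool is a deterministic theorem that extends a bounded, non-degenerate covariance matrix with small correlations to any fixed degree, preserving its linear constraints exactly.

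## 1. Introduction

In binary compressed sensing, one observes $y=Ax^0\in\mathbb R^M$ and wishes to find $x^0\in\{0,1\}^N$, where $M<N$. The usual convex method is

$$
\min_{x\in K}\|x\|_1,\qquad K=\{x\in[0,1]^N:Ax=y\}. \tag{1}
$$

Its phase transition for centered Gaussian matrices is known rigorously [1, 2], and matrices with a non-zero mean can perform better [3]. Doi and Ohzeki [4] used the replica method to obtain the boundary $\alpha_c(\rho,\gamma)$ for signal density $\rho$ and bias $\gamma$. They suggested changing the relaxed problem as a way to save observations.

The standard way to tighten a binary relaxation while keeping it convex is the sum-of-squares (SoS) hierarchy [5]. Each fixed degree gives a semidefinite program of polynomial size. At degree $2N+2$ it solves the binary problem exactly, and then a single Gaussian observation suffices. Semidefinite methods have been proposed for binary compressed sensing [6, 7], but we know of no lower bound on the phase boundary of the higher degrees.

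The closest lower bounds concern certifying that a random linear subspace is far from all sign vectors. Mohanty, Raghavendra and Xu [8] and Kunisky and Bandeira [9] treated degree four. Ghosh, Jeronimo, Jones, Potechin and Rajendran [10] reached degree $N^\delta$ for uniformly random subspaces. Kunisky [11] gave a deterministic extension theorem for correlation matrices $C$ whose entrywise square $C\circ C$ is close to the identity, among other conditions. That condition fails for rescaled random projections whose rank is a fixed fraction of $N$. In the low-rank case he reached degree six, after mixing $C$ with the identity.

These results do not cover reconstruction. Here the equations $Ax=y$ must hold exactly, and the fractional solution is an inhomogeneous vector that depends on $A$.

This paper shows that every fixed degree fails below an explicit boundary $\alpha_*\ge0.97\alpha_c$. The proof uses a new extension theorem, which allows non-zero means and needs $C\circ C$ only to be well conditioned. The degree is lower than in [10], but the theorem uses no randomness. We take from [11] the idea of proving positivity on multiharmonic polynomials.

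Section 2 defines the relaxations and the two boundaries. Section 3 states the results and gives the probabilistic arguments. Section 4 proves the numerical bounds, and Section 5 discusses what remains open. The extension theorem is proved in the Appendix.

## 2. Problem Settings

We use the model of [4]. The entries of $x^0$ are independent Bernoulli variables with mean $\rho\in(0,1)$, and

$$
A=\frac{1}{\sqrt N}A_0+\frac{\gamma}{N}\mathbf 1_M\mathbf 1_N^T,
$$

where $A_0$ is a standard Gaussian matrix independent of $x^0$. We fix $\rho$ and $\gamma\in\mathbb R$ and let $N\to\infty$ with $M/N\to\alpha\in(0,1)$. "With high probability" (w.h.p.) refers to this limit. We write $|\cdot|$ for the Euclidean norm and $\operatorname{av}(z)=N^{-1}\sum_i z_i$. Scalar functions act on vectors entrywise.

A *pseudoexpectation of degree $2d$* is a linear functional $\tilde E$ on polynomials of degree at most $2d$ in $X_1,\dots,X_N$ such that

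$$
\tilde E1=1,\qquad \tilde Ef^2\ge0,\qquad \tilde E[(X_i^2-X_i)f]=0
$$

whenever the degrees permit. It is *feasible* if also $\tilde E[(AX-y)f]=0$ for $\deg f\le2d-1$. Let $K_d$ be the set of means $\tilde EX$ of feasible pseudoexpectations. It is compact and convex, and $x^0\in K_d\subseteq K$. The SoS estimator is

$$
\hat x\in\operatorname*{arg\,min}_{x\in K_d}\|x\|_1. \tag{2}
$$

Let $g\sim\mathcal N(0,1)$ have density $\varphi$ and upper tail $H$. Let $\sigma$ be an independent sign with the law of $\sigma_i=1-2x_i^0$. The function $e(\tau)=E[\sigma(g-\tau\sigma)_+]$ is strictly decreasing. Define $\tau$ by

$$
e(\tau)=0\quad(\rho\le1/2),\qquad \tau=\gamma^2e(\tau)\quad(\rho>1/2). \tag{3}
$$

Then $\tau\ge0$ in the first case, $\tau\le0$ in the second, and $e(\tau)\le0$ in both. The boundary of [4] is

$$
\alpha_c=(1-2\rho)H(\tau)+\rho,
$$

where $\tau$ corresponds to their $(1-\tilde p)/\sqrt{\tilde\chi}$. Put $D(w)=Ew^2+\gamma^2(E\sigma w)^2$ and $w_c=(g-\tau\sigma)_+$. Gaussian integration by parts and Eq. (3) give

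$$
\alpha_c=\Pr(w_c>0)=E\,gw_c=D(w_c)\le1/2. \tag{4}
$$

Our lower boundary is

$$
\alpha_*=\sup_w\ \min\left\{\frac{(E\,gw)_+^2}{D(w)},\ \frac{(E\sqrt w)^2}{Ew}\right\}. \tag{5}
$$

The supremum runs over non-zero square-integrable functions $w(g,\sigma)\ge0$ with $E\sigma w\le0$. The Cauchy–Schwarz inequality gives $\alpha_*\le Eg_+^2=1/2$.

## 3. Sum-of-Squares Analysis

### 3.1 Results

**Theorem 1 (phase boundary).** Fix $\rho\in(0,1)$ and $\gamma\in\mathbb R$.

1. If $\alpha<\alpha_*$, there is $c=c(\alpha,\rho,\gamma)>0$ such that, for every fixed $d$, w.h.p. every minimizer in Eq. (2) satisfies $\|\hat x\|_1\le\|x^0\|_1-cN$. In particular, $|\hat x-x^0|^2/N\ge c^2$.
2. If $\alpha>\alpha_c$, then w.h.p. $x^0$ is the unique minimizer in Eq. (1), and hence in Eq. (2).
3. We have $\alpha_*\ge0.97\alpha_c$. At $\rho=1/2$ we have $\alpha_c=1/2$ and $\alpha_*>0.495$. As $\rho\to0$, $\alpha_*/\alpha_c\to1$.

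Part 2 follows from a standard argument and is included for comparison. Part 1 comes from a description of $K_d$. For $x\in[0,1]^N$, put $v_i=x_i(1-x_i)$ and

$$
\Gamma(x)=\big(\operatorname{av}\sqrt v\big)^2-\alpha\operatorname{av}(v).
$$

**Theorem 2 (surviving solutions).** Fix $\alpha\in(0,1/2)$ and $\varepsilon\in(0,1/2)$.

1. For every fixed $d$, w.h.p. $K_d$ contains every $x\in K\cap[\varepsilon,1-\varepsilon]^N$ with $\Gamma(x)\ge\varepsilon$.
2. For some $d=d(\alpha,\varepsilon)$, w.h.p. every point of $K_d$ is within $\varepsilon$, in the maximum norm, of the convex hull of $\{x\in K:\Gamma(x)\ge-\varepsilon\}$.

The pseudoexpectations are supplied by the following result.

**Theorem 3 (extension).** For all $d,L\ge1$ there is $\mu>0$ such that the following holds for every $N$. Let $x\in(0,1)^N$ have $v_i=x_i(1-x_i)\ge1/L$. Let $C\succeq0$ have unit diagonal and satisfy

$$
\|C\|\le L,\qquad C\circ C\succeq L^{-1}I,\qquad |C_{ij}|\le\mu\quad(i\ne j).
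$$

Then there is a pseudoexpectation of degree $2d$ with mean $x$ and covariance $\Sigma_{ij}=\sqrt{v_iv_j}\,C_{ij}$. It satisfies $\tilde E[a^T(X-x)f]=0$ for all $a\in\ker\Sigma$ and $\deg f\le2d-1$.

We use three standard facts. In the first two, $B$ is a standard Gaussian $M\times n$ matrix with $M,n\to\infty$, $\mathbf g$ is a standard Gaussian vector, and $c>0$ is fixed.

* **Escape** [12]. If a closed set $S$ of unit vectors has $E\max_{z\in S}\mathbf g\cdot z\le(1-c)\sqrt M$, then w.h.p. $\ker B$ misses $S$.
* **Intersection** [13]. If a closed convex cone $\mathcal C$ has $E(\max_{z\in\mathcal C,|z|\le1}\mathbf g\cdot z)^2\ge M+cn$, then w.h.p. $\ker B$ contains a non-zero point of $\mathcal C$.
* **Concentration** [14]. Let $U$ be a uniformly random $N\times n$ matrix with orthonormal columns, $n<N$. A function of $U$ that is 1-Lipschitz in the Frobenius norm deviates from its mean, or its median, by more than $t$ with probability at most $2e^{-c_0Nt^2}$. Here $c_0>0$ is absolute.

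### 3.2 Covariance matrices on the kernel

Let $P_0$ and $P$ be the orthogonal projections onto $\ker A_0$ and $\ker A_0\cap\mathbf 1^\perp$. Then $AP=0$. By concentration, w.h.p. all entries of $P_0-(1-\alpha)I$ and of $P_0\mathbf 1/|P_0\mathbf 1|$ are $o(1)$. Hence so are all entries of $P-(1-\alpha)I$.

For $\alpha<1/2$, the matrix $P\circ P$ is therefore diagonally dominant, as in [15]:

$$
P_{ii}^2-\sum_{j\ne i}P_{ij}^2=P_{ii}(2P_{ii}-1)\ge c>0. \tag{6}
$$

**Lemma 4.** Fix $\alpha\in(0,1/2)$ and $\eta>0$, and let

$$
\mathcal V=\{v\in[\eta,1]^N:(\operatorname{av}\sqrt v)^2\ge(\alpha+\eta)\operatorname{av}(v)\}.
$$

There is $L_0=L_0(\alpha,\eta)$ such that, for every fixed $\delta>0$, w.h.p. every $v\in\mathcal V$ is the diagonal of a symmetric matrix $\Sigma$ with

$$
L_0^{-1}P\preceq\Sigma\preceq L_0P,\qquad |\Sigma_{ij}|\le L_0\delta\quad(i\ne j).
$$

*Proof.* We may assume that $\delta$ is small. The constants $c>0$ and $O(\cdot)$ below depend only on $\alpha$ and $\eta$.

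*Step 1: a candidate.* Put

$$
\zeta_i=\sqrt{v_i}+\mathrm i\sqrt\eta\,v_i,\qquad s=\frac{\alpha}{\operatorname{av}\zeta},\qquad \Delta_i=\frac1{\zeta_i}-s.
$$

These numbers are $O(1)$, and $-\operatorname{Im}s\ge c$. The definition of $\mathcal V$ gives

$$
-\operatorname{Im}\Delta_i\ge\sqrt\eta\left(\frac1{1+\eta}-\frac{\alpha}{\alpha+\eta}\right)\ge c.
$$

Let $\Delta=\operatorname{diag}(\Delta_i)$, let $U$ be a uniformly random orthonormal basis of $\ker A_0$, and set

$$
T=U(U^T\Delta U)^{-1}U^T,\qquad \Sigma_0=\eta^{-1/2}\operatorname{Im}T.
$$

A complex symmetric matrix $S$ with $-\operatorname{Im}S\succeq cI$ satisfies $\|S^{-1}\|\le1/c$ and $\operatorname{Im}S^{-1}=S^{-1}(-\operatorname{Im}S)(S^{-1})^*$. It follows that $cP_0\preceq\Sigma_0\preceq O(1)P_0$.

The resolvent identity shows that $\Sigma_0$ is $O(1)$-Lipschitz in $U$ for the Frobenius norm. It is also $O(1)$-Lipschitz in $v$, from the maximum norm to the operator norm.

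*Step 2: its mean.* Changing the signs of coordinates shows that $ET$ is diagonal. We compute the diagonal by the leave-one-out method for sample covariance matrices [16].

The kernel has the law of the range of an $N\times(N-M)$ matrix $Y$ with independent $\mathcal N(0,1/N)$ entries and rows $Y_i^T$. Thus $T=YS^{-1}Y^T$ with $S=Y^T\Delta Y$. Put $S_i=S-\Delta_iY_iY_i^T$ and $q=N^{-1}\operatorname{tr}S^{-1}$.

With high probability, the singular values of $Y$, and of $Y$ with any one row deleted, lie in $[c,O(1)]$. Then $S^{-1}$ and all $S_i^{-1}$ have norm $O(1)$, and $\operatorname{Im}q\ge c$. Since $S^{-1}-S_i^{-1}$ has rank at most one, concentration of Gaussian quadratic forms gives $Y_i^TS_i^{-1}Y_i=q+o(1)$ for all $i$. The Sherman–Morrison formula yields

$$
T_{ii}=\zeta_i'+o(1),\qquad \zeta_i'=\frac1{\Delta_i+s'},\qquad s'=\frac1q.
$$

The identity $\operatorname{tr}\Delta T=N-M$ gives $\operatorname{av}\zeta'=\alpha/s'+o(1)$. Subtracting this from $\operatorname{av}\zeta=\alpha/s$, we obtain

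$$
(s'-s)\left(\frac{\alpha}{ss'}-\operatorname{av}(\zeta\zeta')\right)=o(1). \tag{7}
$$

Now $\operatorname{Im}\zeta_i=|\zeta_i|^2(|\operatorname{Im}\Delta_i|+|\operatorname{Im}s|)$. Taking imaginary parts in $\operatorname{av}\zeta=\alpha/s$ gives $N^{-1}\sum_i|\zeta_i|^2\le(1-c)\alpha/|s|^2$. The same holds for $\zeta',s'$ up to $o(1)$. By Cauchy–Schwarz, the second factor in Eq. (7) stays away from zero, so $s'=s+o(1)$.

Since $T$ is always bounded, $E\Sigma_0=\operatorname{diag}(v)+o(1)$ entrywise, uniformly in $v\in\mathcal V$.

*Step 3: all $v$ at once.* Call a pair $\{i,j\}$, possibly with $i=j$, *bad* if the corresponding entry of $\Sigma_0-\operatorname{diag}(v)$ exceeds $\delta$ in absolute value. A signed sum of $m$ distinct entries is $O(\sqrt m)$-Lipschitz in $U$. So, for fixed $v$, any $m$ given disjoint pairs are all bad with probability at most $2^{m+1}e^{-cNm\delta^2}$.

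The set $\mathcal V$ contains a $\delta$-net in the maximum norm of size at most $(2/\delta)^N$. Choose a large constant $m=m(\alpha,\eta,\delta)$. Take a union bound over the net and the at most $N^{2m}$ choices of pairs. Then w.h.p. no point of the net has $m$ disjoint bad pairs.

A maximal disjoint family of bad pairs meets every bad pair. Hence every $v\in\mathcal V$ has a set $J$ of at most $2m$ indices such that $\Sigma_0-\operatorname{diag}(v)$ has entries $O(\delta)$ on $J^c\times J^c$.

*Step 4: correction.* Let $P'$ project onto the vectors in the range of $P$ that vanish on $J$. Then $P-P'$ projects onto the span of the vectors $Pe_j$, $j\in J$, whose Gram matrix is $(1-\alpha)I+o(1)$. Since $|J|$ is bounded, $|(P_0-P')e_i|=o(1)$ uniformly for $i\notin J$. Therefore

$$
\Sigma_1=P'\Sigma_0P'+(1-\alpha)^{-2}\sum_{j\in J}v_jPe_je_j^TP
$$

satisfies $cP\preceq\Sigma_1\preceq O(1)P$, and all entries of $\Sigma_1-\operatorname{diag}(v)$ are $O(\delta)$.

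By Eq. (6), the solution of $(P\circ P)b=v-\operatorname{diag}\Sigma_1$ has $\|b\|_\infty=O(\delta)$. The matrix $\Sigma=\Sigma_1+P\operatorname{diag}(b)P$ has the required properties. ∎

### 3.3 Proof of Theorem 2

*Part 1.* Apply Lemma 4 with $\eta=\varepsilon/2$, and put $C_{ij}=\Sigma_{ij}/\sqrt{v_iv_j}$. The Schur product theorem and Eq. (6) give $\Sigma\circ\Sigma\succeq L_0^{-2}P\circ P\succeq cI$. Thus the hypotheses of Theorem 3 that involve $L$ hold with $L$ independent of $\delta$.

Choose $\delta$ so small that $|C_{ij}|\le\mu(d,L)$ for $i\ne j$. The resulting pseudoexpectation is feasible because $Ax=y$ and $A\Sigma=0$.

*Part 2.* We first reduce the correlations by conditioning, following [17]. Conditioning on the value of $X_i$ writes a feasible pseudoexpectation as a mixture of feasible ones whose degree is smaller by two. If $\Sigma_{ii}>0$, it lowers the expected trace of the covariance $\Sigma$ by $\sum_j\Sigma_{ij}^2/\Sigma_{ii}$. For uniformly random $i$, the expected decrease is at least $4\|\Sigma\|_F^2/N$.

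The trace starts at no more than $N/4$. So at one of the first $d-1$ stages,

$$
E\|\Sigma\|_F^2\le \frac{N^2}{16(d-1)}\le \frac{N^2}{d}.
$$

Discard the components with $\|\Sigma\|_F>N/\sqrt{\varepsilon d}$. Their total weight is at most $\varepsilon$, so each coordinate of the mean moves by at most $\varepsilon$. It remains to show that the mean $x$ of every other component has $\Gamma(x)\ge-\varepsilon$.

Projecting the observations onto $\mathbf 1_M^\perp$ shows that $\ker A$ lies in the kernel of a standard Gaussian matrix with $M-1$ rows. Let $U$ be a random orthonormal basis of that kernel. Fix $\delta<\min(\alpha,\varepsilon/2)$ with $1/\delta$ an integer. For $\beta\in\{\delta,2\delta,\dots,1\}^N$, put

$$
\Delta_\beta=\operatorname{diag}\big(\operatorname{av}(\beta)/\beta_i\big)-(\alpha-\delta)I.
$$

A unit vector with $z^T\Delta_\beta z\le0$ satisfies $(\mathbf g\cdot z)^2\le(\alpha-\delta)\sum_i g_i^2\beta_i/\operatorname{av}(\beta)$. By escape, $U^T\Delta_\beta U\succeq0$ w.h.p., uniformly in the choice of a fixed $\beta$.

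The Frobenius distance from $U^T\Delta_\beta U$ to the positive semidefinite cone thus has median zero. It is $O(1/\delta)$-Lipschitz in $U$. By concentration and a union bound, w.h.p. it is at most a constant $L_1(\delta)$ for all $\beta$ simultaneously.

Given a component, choose $\sqrt{v_i}\le\beta_i\le\sqrt{v_i}+\delta$. Its covariance is positive semidefinite, has diagonal $v$, and has range in $\ker A$. Therefore

$$
\Gamma(x)+\delta\ge\frac1N\operatorname{tr}(\Delta_\beta\Sigma)\ge-\frac{L_1\|\Sigma\|_F}{N}\ge-\frac{L_1}{\sqrt{\varepsilon d}}.
$$

Taking $d$ large completes the proof. ∎

### 3.4 Proof of Theorem 1, parts 1 and 2

Condition on $x^0$, with $\operatorname{av}(x^0)\to\rho$. The equation $Az=0$ reads $A_0z+\gamma\sqrt N\operatorname{av}(z)\mathbf 1_M=0$. By rotation invariance, we may replace $\mathbf 1_M$ by $\sqrt M\,g_0/|g_0|$, where $g_0$ is an independent standard Gaussian vector. Writing $\iota_b z=(z,b\sqrt N\operatorname{av}z)$, the equation becomes

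$$
[A_0,g_0]\,\iota_{\gamma_N}z=0,\qquad \gamma_N=\gamma\sqrt M/|g_0|\to\gamma. \tag{8}
$$

*Part 1.* Choose $w$ for which both ratios in Eq. (5) exceed $\alpha$. The ratios are continuous in $L^2$. After adding a small constant on $\{\sigma=-1\}$ and truncating, we may assume that $E\sigma w<0$ and that $w$ is bounded above and away from zero.

For small $\eta>0$, let $\mathcal C$ consist of the vectors $z$ for which $u_i=\sigma_iz_i$ is non-negative and

$$
\eta\operatorname{av}u\le u_i\le\eta^{-1}\operatorname{av}u,\qquad
\operatorname{av}z\le-\eta\operatorname{av}u,\qquad
(\operatorname{av}\sqrt u)^2\ge(\alpha+\eta)\operatorname{av}u.
$$

This is a closed convex cone, because $(\operatorname{av}\sqrt u)^2$ is concave and homogeneous of degree one.

By the law of large numbers, the vector $z_i=\sigma_iw(\sigma_ig_i,\sigma_i)$ lies in $\mathcal C$ w.h.p., and

$$
\frac{\mathbf g\cdot\iota_\gamma z}{\sqrt N\,|\iota_\gamma z|}\to\frac{E\,gw}{\sqrt{D(w)}}>\sqrt\alpha.
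$$

The strict inequality persists for $\gamma\pm\delta$ when $\delta$ is small. The intersection theorem gives non-zero $z_\pm\in\mathcal C$ with $[A_0,g_0]\iota_{\gamma\pm\delta}z_\pm=0$. Normalize them by $\operatorname{av}z_\pm=-1$. Since $|\gamma_N-\gamma|<\delta$ w.h.p., a convex combination of them solves Eq. (8).

Rescale this solution $z$ so that $\operatorname{av}u=\lambda$, a small constant, and put $x=x^0+z$. Then $x\in K$, its entries stay away from $0$ and $1$, and $(1-\lambda/\eta)u_i\le v_i\le u_i$. For small $\lambda$, it follows that $\Gamma(x)$ is bounded below by a positive constant.

Theorem 2 gives $x\in K_d$, while $\|x\|_1\le\|x^0\|_1-\eta\lambda N$. Neither $\eta$ nor $\lambda$ depends on $d$. The bound on the squared error follows by Cauchy–Schwarz.

*Part 2.* Failure of Eq. (1) requires a non-zero $z\in\ker A$ with $\sigma_iz_i\ge0$ and $\operatorname{av}z\le0$. For such $z$, Eq. (3) gives $\tau\operatorname{av}z\le\gamma^2e(\tau)\operatorname{av}z$. Hence

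$$
\sum_i g_iz_i\le\Big(\sum_i(\sigma_ig_i-\tau\sigma_i)_+^2+N\gamma^2e(\tau)^2\Big)^{1/2}|\iota_\gamma z|.
$$

By Eq. (4), the first factor has mean at most $\sqrt{(\alpha_c+o(1))N}$. Also $|\iota_\gamma z|\le(1+\delta)|\iota_bz|$ when $|b-\gamma|\le\delta$, and the last coordinate adds only $O(1)$ to the Gaussian width. For small $\delta$, apply escape to the unit vectors $\iota_bz$ with $|b-\gamma|\le\delta$. ∎

## 4. Numerical Bounds on the Phase Boundary

We now prove part 3 of Theorem 1. The idea is to move a little of the mass of $w_c$ onto its zero set. Raising $w_c$ to height $\delta$ there costs $O(\delta)$ in the first ratio of Eq. (5), but gains order $\sqrt\delta$ in the second.

Write $a=\alpha_c$, $t=|\tau|$, $p=\max(\rho,1-\rho)$, and

$$
m_\pm=E(g\pm t)_+,\qquad \nu_\pm=E[g\pm t\mid g\pm t>0].
$$

Depending on $\sigma$, the variable $w_c$ equals $(g-t)_+$ with probability $p$ and $(g+t)_+$ otherwise. Eq. (3) implies $(1-p)m_+\le pm_-$. Define

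$$
m=Ew_c,\qquad n=E(\tau\sigma-g)_+,\qquad \theta=\frac{E\sqrt{w_c}}{\sqrt{am}},\qquad B=\frac{mn}{(1-a)^2}.
$$

For $s>0$, put $\delta=s^2am/(1-a)^2$. Let $w=\delta$ where $w_c=0$, and $w=(1-k_\sigma)w_c$ elsewhere. Choose $k_\sigma$ so that $E[w\mid\sigma]=E[w_c\mid\sigma]$. Since $m\le2pm_-$ and $pH(-t)\le1-a$,

$$
k:=\max_\sigma k_\sigma=\frac{\delta H(-t)}{m_-}\le\frac{2s^2a}{1-a}. \tag{9}
$$

All choices below have $k<1$, so $w$ is admissible in Eq. (5).

We have $\delta(1-a)\le km$, $Ew_c^2\le a$ and $m^2\le aEw_c^2$. These imply $E(w-w_c)^2\le\delta^2(1-a)+k^2a\le2k^2a$. Using Eq. (4) and $E\sigma(w-w_c)=0$, we get

$$
\frac{(E\,gw)_+^2}{D(w)}\ge2E\,gw-D(w)=a-2\delta n-E(w-w_c)^2.
$$

Moreover, $Ew=m$ and $E\sqrt w\ge\sqrt{am}\,(\theta\sqrt{1-k}+s)$. Therefore

$$
\frac{\alpha_*}{\alpha_c}\ge\min\Big\{1-2s^2B-2k^2,\ \big(\theta\sqrt{1-k}+s\big)^2\Big\}. \tag{10}
$$

At $\rho=1/2$ we have $t=0$, $a=1/2$, $B=2/\pi$ and $k=s^2$. Also $E\sqrt{g_+}=0.4110\ldots$, so $\theta>0.92$. Taking $s=0.08$ gives $\alpha_*/\alpha_c>0.991$, and hence $\alpha_*>0.495$.

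For general parameters, the inequality $1-p\le m_-/(m_++m_-)$ gives

$$
a\le a_0:=\frac{\varphi(t)}{m_++m_-},\qquad m\le m_0:=\frac{2m_+m_-}{m_++m_-}.
$$

Since $n\le(1-a)\nu_+$ and $n\le m_+$,

$$
B\le\min\left\{\frac{m_0\nu_+}{1-a_0},\ \frac{2m_+m_-}{(1-a_0)^2}\right\}. \tag{11}
$$

A non-negative variable $Y$ with a log-concave density satisfies $E\sqrt Y\ge\frac{\sqrt\pi}{2}\sqrt{EY}$ [18]. Apply this to $w_c$, conditionally on $\sigma$ and on $w_c>0$. It gives $\theta\ge\frac{\sqrt\pi}{2}E\sqrt\nu/\sqrt{E\nu}$, where $\nu\in\{\nu_-,\nu_+\}$ is the conditional mean and $E\nu=m/a\le2\nu_-$. Since $(\sqrt{\nu_+}+\sqrt{\nu_-})\sqrt\nu=\nu+\sqrt{\nu_+\nu_-}$, we obtain

$$
\theta\ge\frac{\sqrt\pi}{2}\max\left\{\frac{2(\nu_+\nu_-)^{1/4}}{\sqrt{\nu_+}+\sqrt{\nu_-}},\ \frac1{\sqrt2}\right\}. \tag{12}
$$

As $t$ grows, $\nu_+$ increases and $\nu_-$ decreases. From $m_\pm'=\pm m_\pm/\nu_\pm$, it follows that $a_0$, $m_0$ and $m_+m_-$ decrease. So Eqs. (11) and (12) can be bounded on an interval from the following rounded endpoint values, with $m_+=m_-+t$.

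| $t$ | $m_-$ | $\nu_-$ | $\nu_+$ | $a_0$ | $m_0$ |
|---|---|---|---|---|---|
| 0 | 0.3989 | 0.7979 | 0.7979 | 0.5000 | 0.3989 |
| 0.5 | 0.1978 | 0.6411 | 1.0092 | 0.3931 | 0.3082 |
| 1 | 0.0833 | 0.5251 | 1.2876 | 0.2074 | 0.1547 |
| 2 | 0.0085 | 0.3732 | 2.0552 | 0.0268 | 0.0169 |

Substitution into Eqs. (9) and (10) gives the next table.

| Range of $t$ | $a\le$ | $B\le$ | $\theta\ge$ | $s$ | $\alpha_*/\alpha_c\ge$ |
|---|---|---|---|---|---|
| $[0,0.5]$ | 0.50 | 0.81 | 0.88 | 0.12 | 0.974 |
| $[0.5,1]$ | 0.40 | 0.66 | 0.86 | 0.14 | 0.972 |
| $[1,2]$ | 0.21 | 0.41 | 0.81 | 0.185 | 0.971 |
| $[2,\infty)$ | 0.03 | 0.04 | 0.62 | 0.40 | 0.987 |

Finally, $\rho\to0$ forces $t\to\infty$. With $s=0.4$, both $B$ and $k$ then tend to zero, and the right side of Eq. (10) tends to one. Parts 1 and 2 imply $\alpha_*\le\alpha_c$, so the ratio tends to one. ∎

## 5. Conclusion

For the biased Gaussian model of [4], no SoS relaxation of fixed degree saves more than three percent of the observations needed by $L_1$-norm minimization. At large fixed degree, the hierarchy adds to the linear program essentially one condition, $\Gamma(x)\ge0$, followed by taking a convex hull.

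The lower bound concerns the estimator in Eq. (2). It does not cover post-processing or other algorithms. Lattice reduction can use a single observation of very high precision [19]. At $\rho=1/2$ and $\gamma=0$, numerical evaluation of state evolution puts the threshold of Bayes-optimal approximate message passing near $0.48$ [20]. That value lies inside the region where every fixed SoS degree fails.

Two questions remain. The first is the exact position of the SoS boundary in $[\alpha_*,\alpha_c]$, which we have not determined. The second is whether the lower bound persists at degree $N^\delta$. Our constants depend on $d$, and the proof does not reach that range.

## Appendix: Proof of Theorem 3

### A.1 Notation

Choose unit vectors $u_i\in\mathbb R^r$ with Gram matrix $C$. For $\xi\in\mathbb R^r$, put $\ell_i=u_i\cdot\xi$ and substitute $X_i=x_i+\sqrt{v_i}\,\ell_i$. Then $a^T(X-x)$ vanishes identically for $a\in\ker\Sigma$. Also

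$$
X_i^2-X_i=v_i(\ell_i^2-\kappa_i\ell_i-1),\qquad \kappa_i=\frac{1-2x_i}{\sqrt{v_i}},\qquad |\kappa_i|\le\sqrt L.
$$

It therefore suffices to define $\tilde E$ on polynomials in $\xi$. We construct its cumulant generating function one degree at a time.

The symbol $\lesssim$ hides constants that depend only on $d$ and $L$. We decrease $\mu$ finitely many times. Write $\partial_h=h\cdot\nabla$ and $\partial_i=\partial_{u_i}$, so that $\partial_i\ell_j=C_{ij}$.

We use the Fischer inner product $\langle f,g\rangle=(f(\nabla)g)(0)$. Multiplication by $\ell_i$ is adjoint to $\partial_i$. The product map $f\otimes g\mapsto fg$ is adjoint to $f\mapsto f(\xi+\omega)$, which has norm $2^{t/2}$ in degree $t$. Furthermore, $\sum_i u_iu_i^T\preceq LI$ and $\sum_jC_{ij}^2\le L$. With Euler's identity, these facts give, in degrees at most $2d$,

$$
\|fg\|\lesssim\|f\|\|g\|,\quad
\|\partial_hf\|\lesssim|h|\|f\|,\quad
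\sum_i\|\partial_if\|^2\lesssim\|f\|^2,\quad
\Big\|\sum_i\ell_if_i\Big\|^2\lesssim\sum_i\|f_i\|^2. \tag{A-1}
$$

For a family $G=(G_i)_{i\le N}$ of homogeneous polynomials of the same degree, define

$$
\|G\|_2^2=\sum_i\|G_i\|^2,\qquad \|G\|_\infty=\max_i\|G_i\|,
$$

$$
\|G\|_{\rm op}=\sup_{|c|=1}\Big\|\sum_ic_iG_i\Big\|,\qquad \|G\|_\nabla=\sup_{|h|=1}\|\partial_hG\|_2.
$$

Boundedness of the product map also gives

$$
\Big\|\sum_iF_iG_i\Big\|\lesssim\Big\|\sum_iF_i\otimes G_i\Big\|\le\|F\|_{\rm op}\|G\|_2. \tag{A-2}
$$

A family is *closed* if $\partial_i^2G_j=\partial_j^2G_i$ for all $i,j$. A polynomial is *harmonic* if every $\partial_i^2$ annihilates it. These are the multiharmonic polynomials of [11]. Their orthogonal complement consists of the sums $\sum_j\ell_j^2f_j$. Let $\Pi$ be the orthogonal projection onto the harmonic polynomials.

### A.2 The linear problem

Put $\mathcal H=\sum_j\ell_j^2\partial_j^2\succeq0$ and

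$$
(\mathcal MG)_i=\mathcal HG_i+2\sum_jC_{ij}^2G_j+4\sum_jC_{ij}\ell_j\partial_iG_j.
$$

The last term contributes $4\sum_{i,j}C_{ij}\langle\partial_jG_i,\partial_iG_j\rangle$ to $\langle G,\mathcal MG\rangle$. Its diagonal part is non-negative, and the rest is $O(\mu)\|G\|_2^2$ by Eq. (A-1). Since $C\circ C\succeq L^{-1}I$, for small $\mu$ every family satisfies

$$
\langle G,\mathcal MG\rangle\ge L^{-1}\|G\|_2^2. \tag{A-3}
$$

**Lemma 5.** For every closed $R$, there is a closed $G$ with $\mathcal MG=R$, and $\partial_i^2\sum_j\ell_j^2G_j=R_i$ for all $i$. Moreover, every homogeneous $f$ satisfies

$$
\|f-\Pi f\|^2\le L\sum_i\|\partial_i^2f\|^2. \tag{A-4}
$$

*Proof.* For closed $G$, the product rule gives $(\mathcal MG)_i=\partial_i^2\sum_j\ell_j^2G_j$. Thus $\mathcal M$ maps the finite-dimensional space of closed families to itself. It is injective by Eq. (A-3), hence bijective.

For $R_i=\partial_i^2f$, the difference $f-\sum_j\ell_j^2G_j$ is harmonic and so equals $\Pi f$. Therefore $\|f-\Pi f\|^2=\langle G,R\rangle\le L\|R\|_2^2$. ∎

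The norm $\|G\|_2$ can grow with $N$. The next lemma gives bounds that do not.

**Lemma 6.** Suppose that $R$ is closed, $\|R\|_{\rm op}+\|R\|_\nabla\lesssim1$, and $\|\partial_kR_i\|\lesssim\mu$ for $k\ne i$. Then $G=\mathcal M^{-1}R$ satisfies bounds of the same form, and

$$
(\mathcal H+2+4\ell_i\partial_i)G_i=R_i-E_i,\qquad \|E_i\|\lesssim\mu. \tag{A-5}
$$

*Proof.* The identity in Eq. (A-5) holds with

$$
E_i=2\sum_{j\ne i}C_{ij}^2G_j+4\sum_{j\ne i}C_{ij}\ell_j\partial_iG_j,
\qquad \|E_i\|\lesssim\mu(\|G\|_{\rm op}+\|G\|_\nabla).
$$

The operator on its left is at least $2I$. Hence

$$
\|G\|_\infty\lesssim1+\mu(\|G\|_{\rm op}+\|G\|_\nabla). \tag{A-6}
$$

To bound $\|G\|_{\rm op}$, regard $G$ as a matrix with columns $G_i$. Put $J_i=\sum_jC_{ij}\ell_j\partial_iG_j$. Then $\mathcal HG+2G(C\circ C)=R-4J$, so

$$
G=\int_0^\infty e^{-s\mathcal H}(R-4J)e^{-2s\,C\circ C}\,ds.
$$

For a unit vector $c$, we have $\sum_ic_iJ_i=\sum_j\ell_j\partial_{h_j}G_j$, where $h_j=\sum_ic_iC_{ij}u_i$ and $\sum_j|h_j|^2\le L^2$. Thus $\|J\|_{\rm op}\lesssim\|G\|_\infty$, and $\|G\|_{\rm op}\lesssim1+\|G\|_\infty$.

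To bound $\|G\|_\nabla$, take a unit vector $h$ and put $b_j=h\cdot u_j$. Differentiating $\mathcal MG=R$ and using closedness gives

$$
(\mathcal M\partial_hG)_i=\partial_hR_i-2\sum_jb_j\ell_j\partial_i^2G_j-4\sum_jC_{ij}b_j\partial_iG_j.
$$

Apply Eq. (A-1) to the first sum and Cauchy–Schwarz to the second. Their squared norms, summed over $i$, are $\lesssim\sum_{i,j}b_j^2\|\partial_iG_j\|^2\lesssim\|G\|_\infty^2$. Eq. (A-3) now gives $\|G\|_\nabla\lesssim1+\|G\|_\infty$.

Substitute both bounds into Eq. (A-6). For small $\mu$, the norms $\|G\|_\infty$, $\|G\|_{\rm op}$ and $\|G\|_\nabla$ are all $\lesssim1$. This proves Eq. (A-5).

Finally, apply $\partial_k$ to Eq. (A-5), with $k\ne i$:

$$
(\mathcal H+2+4\ell_i\partial_i+2\ell_k\partial_k)\partial_kG_i
=\partial_kR_i-\partial_kE_i-4C_{ik}\partial_iG_i-2\sum_{j\ne k}C_{kj}\ell_j\partial_j^2G_i.
$$

The right side has norm $\lesssim\mu$, and the operator on the left is at least $2I$. ∎

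### A.3 Construction of the cumulants

Put $\Phi_2=|\xi|^2/2$. For $3\le t\le2d$, we seek a homogeneous polynomial $\Phi_t$ of degree $t$ with

$$
\partial_i^2\Phi_t=R_i:=\kappa_i\partial_i\Phi_{t-1}-\sum_{\substack{a+b=t\\a,b\ge2}}\partial_i\Phi_a\,\partial_i\Phi_b. \tag{A-7}
$$

To see why, let $D_i=\partial_i^2-\kappa_i\partial_i-1$. For any polynomial $\Phi$,

$$
D_ie^\Phi=e^\Phi\big(\partial_i^2\Phi+(\partial_i\Phi)^2-\kappa_i\partial_i\Phi-1\big). \tag{A-8}
$$

For $\Phi=\sum_t\Phi_t$, Eq. (A-7) says that the bracket vanishes in degree $t-2$.

Suppose that $\Phi_2,\dots,\Phi_{t-1}$ have been constructed, and let $\Phi$ be their sum. Then $D_ie^\Phi$ equals $-R_i$ plus terms of degree greater than $t-2$. Comparing degree $t-4$ in $D_jD_ie^\Phi=D_iD_je^\Phi$ shows that $R$ is closed. For $t=3$ this is automatic. By Lemma 5, we may define

$$
\Phi_t=\sum_j\ell_j^2G_j,\qquad G=\mathcal M^{-1}R. \tag{A-9}
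$$

Call a polynomial *$i$-negligible* if it has the form

$$
\ell_if'+\sum_j\ell_j^2f_j+f'',\qquad \|f'\|\lesssim1,\qquad \max_j\|f_j\|+\|f''\|\lesssim\mu.
$$

This property is preserved by sums of boundedly many terms and by multiplication with polynomials of norm $\lesssim1$.

**Lemma 7.** For $2\le t\le2d$:

(a) $\|\partial_h\Phi_t\|\lesssim|h|$ for all $h$;

(b) $\|\partial_i\partial_k\Phi_t\|\lesssim\mu$ for $i\ne k$;

(c) $\partial_i\Phi_t$ is $i$-negligible, and for $t\ge3$ so is $G_i$ in Eq. (A-9).

*Proof.* The case $t=2$ is immediate. Assume the claims for all degrees below $t$.

By (a), each family $(\partial_i\Phi_a)_i$ has operator norm $\lesssim1$. Eq. (A-2) gives $\|R\|_{\rm op}\lesssim1$. The product rule, Eq. (A-1), (a) and (b) give $\|R\|_\nabla\lesssim1$ and $\|\partial_kR_i\|\lesssim\mu$ for $k\ne i$. So Lemma 6 applies.

Claim (a) follows from

$$
\partial_h\Phi_t=2\sum_j(h\cdot u_j)\ell_jG_j+\sum_j\ell_j^2\partial_hG_j.
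$$

For (b), fix $i\ne k$. We first show that $\|\partial_i\partial_kR\|_2\lesssim\mu$. Terms in which both derivatives fall on one factor are controlled by $\sum_j\|\partial_j\partial_i\partial_k\Phi_a\|^2\lesssim\mu^2$. For the other terms,

$$
\sum_j\|\partial_j\partial_i\Phi_a\|^2\,\|\partial_j\partial_k\Phi_b\|^2\lesssim\mu^2.
$$

Here we apply (b) to the second factor when $j\ne k$, and to the first when $j=k$. Eq. (A-4) therefore bounds the non-harmonic part of $\partial_i\partial_k\Phi_t$ by $O(\mu)$.

The harmonic part is the image under $\Pi$ of

$$
2\sum_jC_{ij}C_{kj}G_j+2\sum_jC_{ij}\ell_j\partial_kG_j+2\sum_jC_{kj}\ell_j\partial_iG_j.
$$

The first sum has norm $\lesssim\mu\|G\|_{\rm op}$. In the second, the term $j=i$ has norm $\lesssim\mu$ by Lemma 6, and the rest has norm $\lesssim\mu\|G\|_\nabla$. The third is symmetric to the second. This proves (b).

For (c), the induction hypothesis shows that $R_i$ is $i$-negligible. Eq. (A-5) reads

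$$
2G_i=R_i-E_i-\ell_i(4\partial_iG_i+\ell_i\partial_i^2G_i)-\sum_{j\ne i}\ell_j^2\partial_j^2G_i,
$$

so $G_i$ is $i$-negligible by Lemma 6. Next,

$$
\partial_i\Phi_t=\ell_i(2G_i+\ell_i\partial_iG_i)+\sum_{j\ne i}\ell_j^2\partial_iG_j+2\sum_{j\ne i}C_{ij}\ell_jG_j.
$$

The first two terms are $i$-negligible. Write $G_j=\ell_jf_j'+\sum_k\ell_k^2f_{jk}+f_j''$ as in the definition. The last sum becomes

$$
\sum_{j\ne i}\ell_j^2\,C_{ij}f_j'
+\sum_k\ell_k^2\Big(\sum_{j\ne i}C_{ij}\ell_jf_{jk}\Big)
+\sum_{j\ne i}C_{ij}\ell_jf_j''.
$$

By Eq. (A-1) and $\sum_jC_{ij}^2\le L$, each coefficient of a square has norm $\lesssim\mu$, and so does the final sum. ∎

### A.4 Positivity

Let $Z=\exp(\Phi_2+\dots+\Phi_{2d})$, regarded as a formal power series, and define $\tilde Ef=\langle Z,f\rangle$. Then $\tilde E1=1$, $\tilde E\ell_i=0$ and $\tilde E\ell_i\ell_j=C_{ij}$. By Eqs. (A-7) and (A-8),

$$
\tilde E[(\ell_i^2-\kappa_i\ell_i-1)f]=\langle D_iZ,f\rangle=0\qquad(\deg f\le2d-2). \tag{A-10}
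$$

Only positivity remains. Let $\mathcal P$ be the space of harmonic polynomials of degree at most $d$. For $p,q\in\mathcal P$, we have $\partial_j^2(pq)=2\,\partial_jp\,\partial_jq$. If also $\partial_ip=\partial_iq=0$ and $f$ is $i$-negligible, then

$$
|\langle f,pq\rangle|\le2\sum_j|\langle f_j,\partial_jp\,\partial_jq\rangle|+|\langle f'',pq\rangle|\lesssim\mu\|p\|\|q\|.
$$

For arbitrary $p,q\in\mathcal P$, the derivatives $\partial_ip$ and $\partial_iq$ are harmonic and are annihilated by $\partial_i$. Lemma 7(c) thus gives, for $t\ge3$,

$$
|\langle\Phi_t,pq\rangle|=2\Big|\sum_i\langle G_i,\partial_ip\,\partial_iq\rangle\Big|
\lesssim\mu\sum_i\|\partial_ip\|\|\partial_iq\|\lesssim\mu\|p\|\|q\|. \tag{A-11}
$$

For a power series $k(\xi,\omega)$, let $[k]$ be the norm of the bilinear form $(p,q)\mapsto\langle k,p(\xi)q(\omega)\rangle$ on $\mathcal P$. We claim that $[kk']\le2^d[k][k']$. Indeed,

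$$
\langle kk',p(\xi)q(\omega)\rangle=\langle k(\xi,\omega)k'(\xi',\omega'),\,p(\xi+\xi')q(\omega+\omega')\rangle.
$$

The polynomial $p(\xi+\xi')$ lies in $\mathcal P\otimes\mathcal P$ and has norm at most $2^{d/2}\|p\|$, and likewise for $q$. Operator norms multiply under tensor products, which proves the claim.

Put $k=\sum_{t\ge3}\Phi_t(\xi+\omega)$, so that $[k]\lesssim\mu$ by Eq. (A-11). The series $e^{\xi\cdot\omega}$ represents the inner product itself. Expanding the exponential gives $[e^{\xi\cdot\omega}(e^k-1)]\lesssim\mu$.

For $p\in\mathcal P$, let $\hat p=e^{-\nabla^2/2}p$. The operator $\nabla^2$ is adjoint to multiplication by $|\xi|^2$, so for small $\mu$,

$$
\tilde E\hat p^2
=\big\langle e^{-|\xi|^2/2-|\omega|^2/2}Z(\xi+\omega),\,p(\xi)p(\omega)\big\rangle
=\big\langle e^{\xi\cdot\omega}e^k,\,p(\xi)p(\omega)\big\rangle
\ge(1-O(\mu))\|p\|^2\ge0.
$$

Finally, every polynomial $f$ of degree at most $d$ can be written as

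$$
f=\hat p+\sum_j(\ell_j^2-\kappa_j\ell_j-1)f_j,\qquad p\in\mathcal P,\quad \deg f_j\le d-2.
$$

To see this, split the leading part of $f$ into a harmonic polynomial and a sum $\sum_j\ell_j^2f_j$, and induct on the degree. By Eq. (A-10), $\tilde Ef^2=\tilde E\hat p^2\ge0$. This proves Theorem 3. ∎
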